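# A short proof of the uniform consistency of bivariate SURE in heteroscedastic hierarchical normal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoreishi (2018) stated that Stein's unbiased risk estimate (SURE) approximates the loss of bivariate shrinkage estimators in $L^1$, uniformly over diagonal prior covariances and over locations bounded by the largest absolute observations. The hypotheses are moment conditions, a bound on each correlation by the ratio of the smaller to the larger standard deviation, and a common sign for the correlations. We give a short proof whose only non-elementary ingredient is Doob's $L^2$ inequality. It keeps the correlation bound, drops the sign condition, weakens the moment conditions and gives an explicit rate.

*Keywords:* Doob's inequality; Heteroscedasticity; Hierarchical models; Multivariate shrinkage; Stein's unbiased risk estimate.

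*Mathematics Subject Classification:* 62C12, 62J07, 60E15

## 1. Introduction

Since James and Stein (1961) and Efron and Morris (1973), hierarchical normal models have been a standard source of shrinkage estimators. For scalar observations with unequal variances, Xie et al. (2012) chose the hyperparameters by minimizing SURE, and justified this by showing that SURE is uniformly close to the loss. In their setting, sorting the variances also sorts the shrinkage factors, whatever the prior variance. A lemma of Li (1986) then reduces the problem to Doob's inequality for partial sums.

Ghoreishi (2018, Theorem 3.1) gave the bivariate version, which is our subject. The proof there splits the error into eight terms. It refers most of them to theorems of Xie et al. and treats the two interaction terms by sorting their coefficients. That step is incomplete, because the sorted order changes with the hyperparameter (Remark 3.1).

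The closest later work we know is Kwon (2025), who also notes that the Li–Doob argument does not carry over directly to matrix hyperparameters. Kwon uses a uniform law of large numbers followed by a uniform integrability argument, and covers any fixed dimension and all prior covariances. That result assumes uniformly bounded fourth moments of the observations, covariance eigenvalues bounded away from zero, and locations bounded by sample quantiles. It therefore does not contain the theorem considered here.

Our proof has three steps:

1) Each shrinkage matrix is a convex combination of four matrices that do not involve the hyperparameters.
2) A sum weighted by these convex coefficients is an average of unweighted sums over orthants in $\mathbb R^3$.
3) Three applications of Doob's inequality bound all orthant sums at once.

No univariate theorem, covering argument or truncation is needed. Each ingredient is classical. Step 1 is the $2\times2$ case of writing a posterior mean as an average of restricted estimators; see Leamer and Chamberlain (1976), and Dereziński and Mahoney (2021) for the determinantal form. Step 2 uses the familiar race between exponential clocks. Step 3 is the maximal inequality of Wichura (1969) and Cairoli (1970), whose short proof we include. The contribution is their combination, which we have not seen applied to SURE.

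Section 2 fixes the notation and derives two identities. Section 3 states the results, and the appendix proves them.

## 2. Preliminaries

Let $Y_1,\dots,Y_N$ be independent, with

$$
Y_i=\begin{pmatrix}Y_{1i}\\Y_{2i}\end{pmatrix}\sim N_2(\theta_i,A_i),\qquad
A_i=\begin{pmatrix}a_{1i}^2&\rho_ia_{1i}a_{2i}\\ \rho_ia_{1i}a_{2i}&a_{2i}^2\end{pmatrix},
\tag{2.1}
$$

where $a_{1i},a_{2i}>0$ and each $A_i$ is known and positive definite. Expectations are taken with the $\theta_i$ fixed. We write $\varepsilon_i=Y_i-\theta_i$, use $|\cdot|$ for the Euclidean norm, and put $\|X\|_2=(E|X|^2)^{1/2}$.

Under the prior $\theta_i\sim N_2(\mu,\Lambda)$, where $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ and $\lambda_1,\lambda_2>0$, the posterior mean is

$$
\hat\theta_i^{\Lambda,\mu}=Y_i-B_i(Y_i-\mu),\qquad
B_i=(A_i^{-1}+\Lambda^{-1})^{-1}\Lambda^{-1}=A_i(A_i+\Lambda)^{-1}.
$$

Its loss and unbiased risk estimate are

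$$
l_N(\theta,\hat\theta^{\Lambda,\mu})=\frac1N\sum_{i=1}^N|\varepsilon_i-B_i(Y_i-\mu)|^2,
$$

$$
SURE(\Lambda,\mu)=\frac1N\sum_{i=1}^N\Big\{\operatorname{tr}A_i-2\operatorname{tr}(B_iA_i)+|B_i(Y_i-\mu)|^2\Big\}.
$$

The latter agrees with the matrix definition in Ghoreishi (2018), since $(I-B_i)'(I-B_i)-B_i'B_i=I-B_i-B_i'$.

Let $D(\Lambda,\mu)=SURE(\Lambda,\mu)-l_N(\theta,\hat\theta^{\Lambda,\mu})$. Expanding the square in the loss gives our first identity:

$$
N\,D(\Lambda,\mu)=\sum_i\big(\operatorname{tr}A_i-|\varepsilon_i|^2\big)
+2\sum_i\big\{\varepsilon_i'B_i(Y_i-\mu)-\operatorname{tr}(B_iA_i)\big\}.
\tag{2.2}
$$

Next, the adjugate of $A_i+\Lambda$ is $\operatorname{adj}A_i+\operatorname{diag}(\lambda_2,\lambda_1)$. Cramer's rule therefore gives the second identity:

$$
B_i=\frac{a_{1i}^2\lambda_2\,P_{i1}+a_{2i}^2\lambda_1\,P_{i2}+(\det A_i)\,P_{i3}}
{\lambda_1\lambda_2+a_{1i}^2\lambda_2+a_{2i}^2\lambda_1+\det A_i},
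\tag{2.3}
$$

where

$$
P_{i1}=\begin{pmatrix}1&0\\ \rho_ia_{2i}/a_{1i}&0\end{pmatrix},\qquad
P_{i2}=\begin{pmatrix}0&\rho_ia_{1i}/a_{2i}\\0&1\end{pmatrix},\qquad
P_{i3}=I.
$$

Thus $B_i$ is a convex combination of $0,P_{i1},P_{i2},P_{i3}$, and $\Lambda$ enters only through the weights.

## 3. Asymptotic properties of bivariate SURE

The following lemma controls weights of the form appearing in (2.3).

**Lemma 3.1.** *Let $Z_1,\dots,Z_N$ be independent, centered, square-integrable random vectors in a Euclidean space. Fix $w_1,\dots,w_N\in(0,\infty)^4$, and for $x\in(0,\infty)^4$ put*

$$
p_{ik}(x)=\frac{w_{ik}x_k}{\sum_{h=0}^3w_{ih}x_h},\qquad k=0,1,2,3.
$$

*Then, for each $k$,*

$$
\Big\|\sup_x\Big|\sum_ip_{ik}(x)Z_i\Big|\,\Big\|_2\le8\Big(\sum_iE|Z_i|^2\Big)^{1/2}.
$$

Let $\Delta_N$ be the supremum of $|D(\Lambda,\mu)|$ over all positive diagonal $\Lambda$ and all $\mu$ with $|\mu_j|\le\max_i|Y_{ji}|$ for $j=1,2$. Put

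$$
\kappa_N=\Big(\frac1N\sum_{i=1}^NE|\varepsilon_i|^4\Big)^{1/4},\qquad m_N=\max_{i\le N}|\theta_i|.
$$

The next theorem contains Theorem 3.1 of Ghoreishi (2018), whose conditions C1–C3 are recalled in the appendix.

**Theorem 3.1.** *In model (2.1), suppose that*

$$
|\rho_i|\le\frac{\min\{a_{1i},a_{2i}\}}{\max\{a_{1i},a_{2i}\}}\quad\text{for all } i.
\tag{3.1}
$$

*Then, for every $N$,*

$$
E\Delta_N\le165\left(\frac{\kappa_N^2}{N^{1/4}}+\frac{\kappa_Nm_N}{N^{1/2}}\right).
\tag{3.2}
$$

*Consequently $\Delta_N\to0$ in $L^1$ and in probability if, in addition,*

$$
\sum_{i=1}^N(a_{1i}^4+a_{2i}^4)=O(N)\qquad\text{and}\qquad m_N=o(\sqrt N).
\tag{3.3}
$$

*Conditions C1 and C2 imply (3.3).*

The companion result for shrinkage toward the grand mean $\bar Y$ (Ghoreishi, 2018, Theorem 3.2) follows at once. Since $E(\varepsilon_i'B_i\bar Y)=\operatorname{tr}(B_iA_i)/N$, identity (2.2) shows that the unbiased risk estimate of $\hat\theta^{\Lambda,\bar Y}$ is

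$$
SURE(\Lambda)=SURE(\Lambda,\bar Y)+\frac2{N^2}\sum_i\operatorname{tr}(B_iA_i).
\tag{3.4}
$$

**Theorem 3.2.** *In model (2.1), under (3.1) and (3.3),*

$$
\sup_\Lambda\big|SURE(\Lambda)-l_N(\theta,\hat\theta^{\Lambda,\bar Y})\big|\to0
$$

*in $L^1$ and in probability, where $\Lambda$ ranges over the positive diagonal matrices.*

**Remark 3.1.** In general no single ordering of the indices sorts the off-diagonal entries of the $B_i$ for all $\Lambda$. Take $A_i=s_i\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $\Lambda=\lambda I$, so that (3.1) holds with $\rho_i=1/2$. The off-diagonal entries of $B_i$ equal $s_i\lambda/\{(s_i+\lambda)(3s_i+\lambda)\}$. For $s_1=1$ and $s_2=2$ they are $1/8>2/21$ at $\lambda=1$, but $4/35<2/15$ at $\lambda=4$. Lemma 3.1 avoids this problem by using three fixed orderings together.

**Remark 3.2.** The condition $m_N=o(\sqrt N)$ is necessary for $E\Delta_N\to0$ when all $A_i=I$. Choose $n\le N$ with $|\theta_n|=m_N$, compare $\mu=Y_n$ with $\mu=-Y_n$ in (2.2), and let $\Lambda\to0$. This gives $\Delta_N\ge2|\bar\varepsilon'Y_n|$, where $\bar\varepsilon=N^{-1}\sum_i\varepsilon_i$. Hence

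$$
E\Delta_N\ge2E|\bar\varepsilon'\theta_n|-2\|\bar\varepsilon\|_2\|\varepsilon_n\|_2
=\frac{2\sqrt{2/\pi}\;m_N-4}{\sqrt N}.
$$

## Appendix

In our notation, the conditions of Ghoreishi (2018) are as follows, for $j,j'\in\{1,2\}$ and some $\delta>0$.

- **C1)** The averages $N^{-1}\sum_ia_{ji}^4$ and $N^{-1}\sum_ia_{ji}^2\theta_{j'i}^2$ are bounded.
- **C2)** The averages $N^{-1}\sum_i|\theta_{ji}|^{2+\delta}$ and $N^{-1}\sum_i\theta_{ji}$ are bounded above.
- **C3)** The location satisfies $|\mu_j|\le\max_i|Y_{ji}|$, as in the definition of $\Delta_N$.

Here we read the source's $\sigma_{ji}$ as $a_{ji}$, and its power $\theta_{ji}^{2+\delta}$ as $|\theta_{ji}|^{2+\delta}$.

We use Doob's inequality (Doob, 1953) in this form: if $X\ge0$ is square-integrable and $(\mathcal F_t)$ is a finite increasing family of $\sigma$-fields, then $\|\max_tE(X\mid\mathcal F_t)\|_2\le2\|X\|_2$.

### Proof of Lemma 3.1

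By symmetry take $k=0$. After rescaling each $w_i$ and $x$, we may assume $w_{i0}=x_0=1$.

Let $e_0,\dots,e_3$ be independent standard exponential variables on an auxiliary probability space, and put $\tau_h=e_h/(x_he_0)$. Conditioning on $e_0=s$ gives

$$
\Pr(w_{ih}\le\tau_h\text{ for }h=1,2,3)=\int_0^\infty e^{-s}\prod_{h=1}^3e^{-sw_{ih}x_h}\,ds=p_{i0}(x).
$$

The law of $\tau=(\tau_1,\tau_2,\tau_3)$ does not depend on $i$. So $\sum_ip_{i0}(x)Z_i$ is the average, under this law, of the orthant sums

$$
S(t)=\sum_iZ_i\,\mathbf 1\{w_{i1}\le t_1,\ w_{i2}\le t_2,\ w_{i3}\le t_3\}.
$$

It therefore suffices to bound $\max_t|S(t)|$.

Let $S=\sum_iZ_i$, and let $T_{h,u}$ denote conditional expectation given $\{Z_i:w_{ih}\le u\}$. The $Z_i$ are independent and centered, so $T_{h,u}$ acts on any subsum of $S$ by deleting the terms with $w_{ih}>u$. Writing $M_hX=\max_uT_{h,u}X$ for $X\ge0$, we obtain

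$$
|S(t)|=|T_{1,t_1}T_{2,t_2}T_{3,t_3}S|\le T_{1,t_1}T_{2,t_2}T_{3,t_3}|S|\le M_1M_2M_3|S|.
$$

For fixed $h$, the conditioning $\sigma$-fields increase with $u$ and are finite in number. Three applications of Doob's inequality give

$$
\big\|\max_t|S(t)|\big\|_2\le2^3\|S\|_2=8\Big(\sum_iE|Z_i|^2\Big)^{1/2}.\qquad\square
$$

### Proof of Theorem 3.1

Take $w_i=(1,a_{1i}^2,a_{2i}^2,\det A_i)$ and $x=(\lambda_1\lambda_2,\lambda_2,\lambda_1,1)$. Then (2.3) reads $B_i=\sum_{k=1}^3p_{ik}(x)P_{ik}$, and (2.2) becomes

$$
N\,D(\Lambda,\mu)=\sum_i\zeta_i+2\sum_{k=1}^3\Big\{\sum_ip_{ik}(x)\xi_{ik}-\mu'\sum_ip_{ik}(x)\eta_{ik}\Big\},
\tag{A.1}
$$

where

$$
\zeta_i=\operatorname{tr}A_i-|\varepsilon_i|^2,\qquad
\xi_{ik}=\varepsilon_i'P_{ik}Y_i-\operatorname{tr}(P_{ik}A_i),\qquad
\eta_{ik}=P_{ik}'\varepsilon_i.
$$

These variables are centered, independent over $i$, and free of $(\Lambda,\mu)$.

Write $\kappa=\kappa_N$, $m=m_N$ and $r=m+N^{1/4}\kappa$. By (3.1), each $P_{ik}$ has Frobenius norm, and hence operator norm, at most $\sqrt2$. By Jensen's inequality, $\sum_iE|\varepsilon_i|^q\le N\kappa^q$ for $q=2,3,4$. Bounding variances by second moments, we get

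$$
\sum_iE\zeta_i^2\le N\kappa^4\le N\kappa^2r^2,\qquad
\sum_iE|\eta_{ik}|^2\le2N\kappa^2,
$$

$$
\sum_iE\xi_{ik}^2\le2\sum_iE\big\{|\varepsilon_i|^2(m+|\varepsilon_i|)^2\big\}\le2N\kappa^2(m+\kappa)^2\le2N\kappa^2r^2.
$$

Every $\mu$ allowed in $\Delta_N$ satisfies $|\mu|\le\sqrt2\max_i|Y_i|$, and

$$
\big\|\max_i|Y_i|\big\|_2\le m+\Big(E\sum_i|\varepsilon_i|^4\Big)^{1/4}=r.
$$

Now take absolute values, suprema and expectations in (A.1). Apply Lemma 3.1 to each weighted sum, using the Cauchy–Schwarz inequality to split off the factor $\sqrt2\max_i|Y_i|$ in the last term. This yields

$$
N\,E\Delta_N\le\sqrt N\,\kappa r+6\Big\{8\sqrt{2N}\,\kappa r+\sqrt2\,r\cdot8\sqrt{2N}\,\kappa\Big\}\le165\sqrt N\,\kappa r,
$$

which is (3.2).

Since $E|\varepsilon_i|^4\le6(a_{1i}^4+a_{2i}^4)$, condition (3.3) makes $\kappa_N$ bounded, and the right side of (3.2) tends to zero. Convergence in probability follows from Markov's inequality.

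Finally, C1 contains the first part of (3.3). Condition C2 gives $\max_i|\theta_{ji}|^{2+\delta}=O(N)$, so $m_N=O(N^{1/(2+\delta)})=o(\sqrt N)$. $\square$

### Proof of Theorem 3.2

The location $\mu=\bar Y$ satisfies C3. Also $B_iA_i=A_i(A_i+\Lambda)^{-1}A_i$ lies between $0$ and $A_i$ in the positive semidefinite order, and $\sum_i\operatorname{tr}A_i\le N\kappa_N^2$. By (3.4), the supremum in question is at most $\Delta_N+2\kappa_N^2/N$. This tends to zero in $L^1$, and hence in probability, by Theorem 3.1. $\square$
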